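# Lower Bounds for Choosing the Continue Action in Regenerative Stopping Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosenfield's inspection and repair model is given $k$ operating modes. Each mode has an upper triangular, stochastically monotone transition matrix, and the operating cost is nondecreasing in the state. The optimal average cost can then be approximated within a factor $k+\epsilon$ in polynomial time. For each $k\ge2$, no polynomial algorithm achieves $k-\epsilon$ unless W[1] = FPT. For two fixed modes whose matrices have no negative minor, it is undecidable, given the operating costs, whether repairing ever pays. Both lower bounds persist when inspection is forbidden, although the monotone stopping theorem then identifies the stopping set exactly.

## I. Introduction

The monotone stopping theorem (Chow, Robbins and Siegmund [6]) reduces the decision to stop to a comparison with one further period. Miller [15] extended it to problems with several continue actions, and observed that it leaves open which of them to use. We ask whether this remaining choice can also be made easy by assuming that the system deteriorates monotonically.

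A regenerative stopping problem starts afresh after every stop. Breiman [2] and Brender [3] reduced such problems to $\lambda$-stopping problems, in which $\lambda$ is subtracted from the cost of each period. Miller made the reduction into an algorithm and applied it to the maintenance model of Rosenfield [17]. There a machine deteriorates unobserved, and the operator decides when to inspect or repair it. The machine runs in only one way. We let it run in $k$ ways, such as different speeds or products, and impose Miller's hypotheses on each.

General partially observed problems are PSPACE-hard (Papadimitriou and Tsitsiklis [16]), hard to approximate (Lusena, Goldsmith and Mundhenk [12]), and undecidable over an infinite horizon (Madani, Hanks and Condon [13]). The underlying question about probabilistic automata stays undecidable for the polynomially ambiguous automata of Bell [1] and for the fixed positive matrices of Rote [18]. These constructions do not impose monotonicity or total positivity, which are the conditions on which the structural theory of maintenance rests (Rosenfield [17], Lovejoy [11], Krishnamurthy [10]). We know of no earlier lower bound for the model under those conditions.

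Section II describes the model and shows that keeping one mode from each inspection or repair to the next costs at most a factor $k$. Section III shows that no polynomial algorithm improves this factor, unless W[1] = FPT. This is a standard hypothesis of parameterized complexity, and it is ruled out by the exponential time hypothesis. The proof concerns long words that avoid given subsequences. Zhang [21] studied that problem for explicit lists of forbidden words; ours are described by a graph, and the proof uses codes that correct deletions.

Miller's algorithm needs a $\lambda$ below the largest operating cost whose stopping problem has negative value. He finds one by trial. Section IV shows that with two modes its existence is undecidable, even under total positivity of every order. This result needs no complexity hypothesis.

## II. Deterioration with Several Operating Modes

The states are $0,1,\dots,N$, and the modes are $a\in A=\{0,\dots,k-1\}$. A period begun in state $i$ costs $L_i$, and in mode $a$ the state then moves according to the stochastic matrix $P_a$. Inspection costs $M>0$ and repair costs $R>0$. All data are rational and written in binary.

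**Assumption 1.** Each $P_a$ is upper triangular, with $P_a(i,i)<1$ for $i<N$.

**Assumption 2.** For all $a$ and $l$, $\sum_{j\ge l}P_a(i,j)$ is nondecreasing in $i$.

**Assumption 3.** $0\le L_0\le\dots\le L_N$.

For a word $w=a_1\cdots a_t$ over $A$, put $|w|=t$, $P_w=P_{a_1}\cdots P_{a_t}$, and
$$c(i,w)=\sum_{s=0}^{t-1}(P_{a_1\cdots a_s}L)(i).$$
When the state is known to be $i$ there are two kinds of action.

- The action *$w$-inspect*, with $|w|\ge1$, lasts $|w|$ periods and costs $c(i,w)+M$. It reveals a new state distributed as $P_w(i,\cdot)$.
- The action *$w$-repair*, with $|w|\ge0$, lasts $|w|+1$ periods and costs $c(i,w)+R$. It restores state 0.

For $k=1$ this is the model of [15, Section V].

A *cycle rule* $\pi$ selects actions from state 0 through the first repair and has finite expected duration. It may use the history and randomize. If $C$ and $T$ are the cost and duration of the cycle, let
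$$X_\pi=\frac{E[C]}{E[T]},\qquad X^*=\inf_\pi X_\pi,\qquad V(\lambda)=\inf_\pi E[C-\lambda T].$$
No policy has average cost below $X^*$. Indeed, force a repair after period $t$. Every resulting cycle has $E[C-X^*T]\ge0$ given the past, so the first $t$ periods cost at least $X^*t-R$ in expectation.

The policy of never intervening has average cost $L_N$, and $X^*\le L_N$. Miller's algorithm requires a $\bar\lambda<L_N$ with $V(\bar\lambda)<0$. Such a number exists exactly when $X^*<L_N$.

**Lemma 1.** If $u$ is a subsequence of $w$ and $i\le j$, then $P_u(i,\cdot)$ is stochastically no larger than $P_w(j,\cdot)$, and $c(i,u)\le c(j,w)$.

**Proof.** If $f$ is a nondecreasing vector, then $P_af$ is nondecreasing by Assumption 2, and $P_af\ge f$ by Assumption 1. So inserting a letter into $u$, or raising $i$, cannot decrease $(P_uf)(i)$. This proves the first statement. Apply it with $f=L$ to compare each period of $u$ with the matching period of $w$. The other periods of $w$ have nonnegative cost. Q.E.D.

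Suppose that inspection is forbidden. The $\lambda$-stopping problem then has the words as its states and $k$ continue actions, each costing $(P_wL)(0)-\lambda$ in state $w$. For $\lambda<L_N$ it satisfies the three assumptions of [15], with the sufficiently long words and the stopped state as the closed set. The one-period comparison favors stopping on
$$B=\{w:(P_wL)(0)\ge\lambda\},$$
and $B$ is closed by Lemma 1. Thus the myopic stopping rule is exactly optimal, and only the choice of modes remains.

The next proof keeps the most frequent letter of each word, as in the familiar approximation for common subsequences [9].

**Theorem 1.** Let Assumptions 1–3 hold and $0<\epsilon\le1$. In time polynomial in the size of the data and $1/\epsilon$, one can compute a number $\hat X\le k(1+\epsilon)X^*$ and a policy with average cost at most $\hat X$. The policy changes mode only at inspections and repairs.

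**Proof.** Let $p=\min_{a,\,i<N}(1-P_a(i,i))$ and $H=\lceil 2N/(\epsilon p)\rceil$. Under any modes the expected time to reach $N$ is at most $N/p$. By Markov's inequality, every period after the $H$th in a word has expected cost at least $(1-\epsilon/2)L_N\ge L_N/(1+\epsilon)$.

Call a length *allowed* if it is 0 or has the form $\lceil(1+\epsilon)^l\rceil\le H$. The *restricted problem* permits only constant words of allowed length, and only immediate repair when state $N$ is observed.

If $X^*\ge L_N/(1+\epsilon)$, never intervening is good enough. Otherwise take any $\pi$ with $\lambda=X_\pi<L_N/(1+\epsilon)$. We may suppose that $\pi$ repairs at once on observing $N$, since this cannot increase $E[C-\lambda T]$.

We construct a restricted rule $\pi'$ that runs $\pi$ on a fictitious state $j\ge i$, where $i$ is the true state. Suppose $\pi$ selects $w$, and let $w'$ consist of its first $\min(|w|,H)$ letters. Let $u$ be the longest constant subsequence of $w'$ of allowed length, so that $|u|\ge|w'|/(k(1+\epsilon))$. The rule $\pi'$ takes the same kind of action with $u$. After an inspection it draws the new fictitious state so that it is no smaller than the true one and has distribution $P_w(j,\cdot)$. Lemma 1 makes this possible.

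The fictitious history is then distributed as under $\pi$, and
$$c(i,u)-k(1+\epsilon)\lambda|u|\le c(j,w')-\lambda|w'|\le c(j,w)-\lambda|w|.$$
The charges $M$ and $R$ are the same for both rules. Summing over the cycle gives $X_{\pi'}\le k(1+\epsilon)\lambda$.

The restricted problem is a semi-Markov decision problem with polynomially many actions, so linear programming solves it. Its data can be computed to polynomially many bits by repeated squaring. Every restricted rule takes at most $1+N/p$ actions per cycle in expectation, each of length at most $H+1$, and it has $E[C]\ge R$ and $E[T]\ge1$. Polynomially many bits therefore determine the average cost of every stationary rule within a factor $1+\epsilon$. Take the better of the computed rule and never intervening, and rescale $\epsilon$. Q.E.D.

## III. The Factor $k$ Cannot Be Improved unless W[1] = FPT

A *word graph* has nodes $0,\dots,N$ and arcs $(i,j,a)$ with $i<j$ and $a\in A$. A word is *forbidden* if it is spelled by a path from 0 to $N$. It is *safe* if it has no forbidden subsequence.

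**Lemma 2.** Fix $M,R>0$ and $0<\delta\le1$, and let $c=\min(M,R)$. Given a word graph with $e$ arcs and an integer $t_1\ge1$, one can construct in time polynomial in $N$, $e$ and $t_1$ a model satisfying Assumptions 1–3 with these properties.

(a) If some word of length $t_1$ is safe, then $X^*\le c(1+\delta)/t_1$.

(b) For any $t_0$, a cycle rule that uses no word having a safe prefix of length $t_0$ has average cost at least $c/(t_0+1)$.

**Proof.** Put $\eta=\delta c/(2Rt_1(e+2)^{t_1})$. In a period in mode $a$, at most one of the following shocks occurs, and otherwise the state is unchanged.

- Each arc $(i,j,a)$ gives a shock of *weight* $j-i$. It moves the states $i,\dots,j$ to $j$ and fixes the others.
- One further shock, of weight $N+1$, moves every state to $N$.

A shock of weight $s$ has probability $\eta^s$. Each shock is an order-preserving map that lowers no state, so Assumptions 1 and 2 hold. Set $L_N=c\eta^{-N}$ and $L_i=0$ for $i<N$.

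For (b), suppose $w$ has a forbidden subsequence. With probability $\eta^N$ the shocks of its path occur in the matching periods. The machine then ends in $N$, whatever its initial state and whatever else occurs. So in each word used by the rule, every period after the first $t_0$ has expected cost at least $c$. An action with a word of length $s$ therefore costs at least $c(1+(s-t_0)^+)\ge c(s+1)/(t_0+1)$, and it lasts at most $s+1$ periods.

For (a), let $w$ be safe with $|w|=t_1$. A shock raises the state by at most its weight, so a history of shocks taking 0 to $N$ has total weight at least $N$. Equality would make the shocks a path from 0 to $N$ that spells a subsequence of $w$. Hence each such history has probability at most $\eta^{N+1}$. There are at most $(e+2)^{t_1}$ histories, so
$$c(0,w)\le ct_1(e+2)^{t_1}\eta\le\delta c/2.$$
Also $q=1-P_w(0,0)\le t_1(e+1)\eta\le\delta c/(2R)$.

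If $R\le M$, use $w$-repair. If $M<R$, use $w$-inspect in state 0 and repair at once elsewhere. This has average cost at most $(c(0,w)+M+qR)/t_1$. Both cases give (a). Q.E.D.

**Example 1.** Join 0 to $N$ by $k$ internally disjoint paths that spell the constant words of length $t_0\ge2$. A word with $t_0-1$ copies of each letter is safe, so we may take $t_1=k(t_0-1)$. Rules that use only constant words fall under (b). As $t_0\to\infty$ and $\delta\to0$, the ratio of the bounds tends to $k$. Thus the factor $k$ is sharp for the policies of Theorem 1.

To treat all algorithms we need a safe word to carry information even after almost a fraction $1-1/k$ of its letters has been deleted. We use the periodic words of Bukh and Ma [5], the span argument and concatenation of Bukh, Guruswami and Håstad [4], and a greedy code as in Schulman and Zuckerman [19]. The properties needed are proved below.

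Fix an integer $g\ge1$ and a set $\Sigma=\{1,\dots,|\Sigma|\}$. Put $D=k(k+2)g$ and $b=D^{|\Sigma|+1}$. For $\sigma\in\Sigma$, let $Z_\sigma$ be the infinite word that cycles through the letters of $A$ in runs of length $D^\sigma$. The *span* of an embedded subsequence is the length of the interval from its first to its last position. A word of length $b$ *fits* $\sigma$ if it embeds in $Z_\sigma$ with span less than $(k-1/g)b$.

**Lemma 3.** A word of length $b$ fits at most one $\sigma$.

**Proof.** Let $z$ fit $\sigma$. Then $z$ has at most $kb/D^\sigma+2\le(k+2)b/D^\sigma$ runs. Let $\sigma'<\sigma$ and $\rho=D^{\sigma'}$. A run of $x$ equal letters embedded in $Z_{\sigma'}$ has span at least
$$x+(x/\rho-1)(k-1)\rho\ge kx-k\rho .$$
Summing over the runs, every embedding of $z$ in $Z_{\sigma'}$ has span at least $kb-k(k+2)b/D=(k-1/g)b$. Q.E.D.

A *constraint problem* has $f$ variables with values in $\{1,\dots,n\}$, and a relation on each of certain pairs of variables. It is *$r$-list satisfiable* if each variable can be given a list of at most $r$ values so that every relation contains a pair drawn from the two lists. We use the following theorem of Guruswami, Ren and Sandeep [8, Theorem 2].

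> Unless W[1] = FPT, for no constant $r$ and no computable $\varphi$ can an algorithm running in time $\varphi(f)n^{O(1)}$ distinguish satisfiable constraint problems from those that are not $r$-list satisfiable.

**Theorem 2.** Fix $k\ge2$, $\epsilon>0$ and rational $M,R>0$. Unless W[1] = FPT, no polynomial algorithm computes, for every $k$-mode model satisfying Assumptions 1–3, a number $\hat X$ with $X^*\le\hat X\le(k-\epsilon)X^*$. The same holds if inspection is forbidden.

**Proof.** Choose $g$ so that
$$\frac{kg-1}{(g+3)(1+1/g)}>k-\epsilon. \tag{1}$$
Put $h=kg-1$ and $r=h(g+3)$, and let $\Gamma$ be an alphabet of size $8^{r^2}$. These are constants. Take a constraint problem with $n\ge2$, and let $m=\lceil\log_2n\rceil$.

*Encoding an assignment.* Choose $y(1),\dots,y(n)\in\Gamma^m$ so that no two have a common subsequence of length at least $m/r^2$. Each chosen word excludes at most $4^m|\Gamma|^{m-m/r^2}=|\Gamma|^m/2^m$ words. Greedy choice therefore succeeds, in time $n^{O(1)}$.

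Take $\Sigma=\Gamma^f$, numbered in any order, so that $b$ depends only on $f$ and the constants. For an assignment $x=(x_1,\dots,x_f)$ and $1\le l\le m$, let $\sigma_l=(y(x_1)_l,\dots,y(x_f)_l)$. Let $W(x)$ consist of $m$ *blocks*, the $l$th being the first $hb$ letters of $Z_{\sigma_l}$. Put
$$t_1=|W(x)|=hmb,\qquad t_0=(g+2)mb.$$

*Decoding a word.* Cut a word $u$ of length $t_0$ into $(g+2)m$ *pieces* of length $b$. Label each piece with the symbol that it fits, or with a blank if there is none. By Lemma 3 the label is unique. Let $s_p(u)$ be the string of $p$th coordinates of the labels, with blanks retained. Let $\mathcal L_p(u)$ be the set of values $v$ such that $y(v)$ and $s_p(u)$ have a common subsequence of length at least $m/h$.

These lists have fewer than $r$ members. Otherwise $r$ values would give $r$ sets of positions in $s_p(u)$, each of size at least $m/h$. Any two of these sets share fewer than $m/r^2$ positions, by the choice of $y$. Their union would have size at least
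$$rm/h-\tbinom r2 m/r^2>(g+2)m,$$
which exceeds the length of $s_p(u)$.

Next, if $u$ is a subsequence of $W(x)$, then $x_p\in\mathcal L_p(u)$ for every $p$. To see this, fix an embedding. At most $m-1$ pieces cross a boundary between blocks. At most $t_1/((k-1/g)b)=gm$ pieces have span at least $(k-1/g)b$. So at least $m$ pieces lie within a single block and fit its symbol. A block holds at most $h$ pieces, so at least $m/h$ blocks hold such a piece. One piece from each of these blocks gives the required common subsequence.

*The graph.* Forbid a word $u$ of length $t_0$ when, for some constrained pair $(p,q)$, the set $\mathcal L_p(u)\times\mathcal L_q(u)$ misses the relation. For one pair this can be decided by reading $u$ once and remembering three things:

- the number of letters read;
- the letters of the unfinished piece;
- coordinates $p$ and $q$ of the labels of the finished pieces.

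Use these records as nodes, ordered by the number of letters read. The last letter gives an arc to $N$ when the lists miss the relation. All constrained pairs share the nodes 0 and $N$. Each pair needs at most
$$t_0\,k^b\,(|\Gamma|^2+1)^{(g+2)m}$$
nodes. The whole graph is therefore constructed in time $\varphi(f)n^{O(1)}$, where $\varphi$ is computable and the exponent depends only on $k$ and $g$.

*Conclusion.* Apply Lemma 2 with $\delta=1/g$. If $x$ satisfies all the constraints, then $W(x)$ is safe, so $X^*\le c(1+1/g)/t_1$. If the problem is not $r$-list satisfiable, then every word of length $t_0$ is forbidden, so $X^*\ge c/(t_0+1)$. Since $t_0+1\le(g+3)mb$, the ratio of these bounds exceeds $k-\epsilon$ by (1). Thus $\hat X$ would distinguish the two cases in time $\varphi'(f)n^{O(1)}$ for some computable $\varphi'$.

When $M=R$, the rule in Lemma 2(a) never inspects. This proves the last statement. Q.E.D.

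**Comments.** In these models $X^*\le R<L_N/2$, so $\bar\lambda=2R$ is available and Miller's algorithm applies. The difficulty lies in finding the sign of $V(\lambda)$ for a single $\lambda$ between the two bounds. We have not proved NP-hardness. Nor have we settled the best factor under total positivity, which the matrices of Lemma 2 need not have.

## IV. Deciding Whether to Repair at All

With one mode this question is easy. Solve the triangular system $v-Pv=L_N\mathbf 1-L$ with $v(N)=0$, so that $v\ge0$. If a cycle has $I$ inspections and its repair begins in state $i^*$, then
$$E[C-L_NT]=R-L_N-v(0)+E[v(i^*)]+M\,E[I].$$
A long run without inspection makes the last two terms as small as we please. Hence $X^*<L_N$ if and only if $v(0)>R-L_N$.

We show that no such test exists for two modes. A matrix is *totally nonnegative* if it has no negative minor. For stochastic matrices this implies the total positivity of order two used by Rosenfield [17], and hence Assumption 2.

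The first lemma embeds linear recursions in such matrices. Perturbing a fixed stochastic matrix for this purpose goes back to Turakainen [20]. Here triangularity and the signs of all minors must be preserved as well.

**Lemma 4.** Let $F$ be a rational vector space with basis $e_1,\dots,e_d$, and let $S_0,S_1$ be linear maps with
$$S_ae_l=\theta_le_l+\sum_{l'<l}A_a(l',l)\,e_{l'}.$$
Suppose that $0\le\theta_l<1$, that the nonzero $\theta_l$ are distinct, and that $0<\theta_1<\theta_2$. Then there are rational totally nonnegative stochastic matrices $P_0,P_1$ satisfying Assumption 1, a linear map $\Psi:F\to\mathbb Q^{N+1}$, and a vector $v\ge0$ such that:

(a) $P_a\Psi=\Psi S_a$ for both $a$, and $(\Psi f)(N)=0$ for all $f$;

(b) $(\Psi e_1)(0)>0$, $(\Psi e_2)(0)>0$, and $(\Psi e_l)(0)=0$ whenever $\theta_l=0$;

(c) $v(N)=0$, and $v(i)-(P_av)(i)=N-i$ for both $a$.

**Proof.** Divide the states into consecutive groups $I_1,\dots,I_{d+2}$. For $l\le d$, the group $I_l$ is a single state if $\theta_l>0$. If $\theta_l=0$, it has one more state than all earlier groups together. Let $I_{d+1}=\{N-1\}$ and $I_{d+2}=\{N\}$, with $\theta_{d+1}=0$ and $\theta_{d+2}=1$.

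Call a position $(i,j)$ *open* if $j$ lies in a later group than $i$, or if $i=j$ lies in a group with $\theta_l>0$. The open positions in row $i$ are those with $j\ge o(i)$, for a nondecreasing function $o$. Call a minor *open* if all its diagonal positions are open. If a matrix vanishes off the open positions, every other minor is zero. Indeed, if the $t$th diagonal position of a minor of order $s$ is not open, the minor contains a zero block of size $(s-t+1)\times t$.

Gessel and Viennot [7] proved that, for strictly increasing sequences of nonnegative integers, $\det\bigl[\binom{y_{t'}}{x_t}\bigr]$ is positive if $x_t\le y_t$ for every $t$. Take
$$x_i=(N+1)\,o(i)+i,\qquad y_j=(N+1)j+N.$$
Then $x_i\le y_j$ exactly at the open positions. So the matrix with entries $\binom{y_j}{x_i}$ vanishes elsewhere and has positive open minors.

Scale its columns by positive rationals, working from right to left, so that each nonzero diagonal entry is the fraction $\theta_l$ of its row sum. Then normalize the rows. We obtain a stochastic matrix $K$ with positive open minors and diagonal entries $\theta_l$ on $I_l$.

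For each $l\le d$ there is a vector $f_l$ with $Kf_l=\theta_lf_l$ that vanishes after $I_l$ but not identically on $I_l$.

- If $\theta_l>0$, put $f_l=1$ on $I_l$ and solve backwards. This is possible because no earlier diagonal entry equals $\theta_l$. In particular $f_1(0)=1$ and $f_2(0)=K(0,1)/(\theta_2-\theta_1)>0$.
- If $\theta_l=0$, take $f_l$ supported on $I_l$. The equation $Kf_l=0$ imposes one condition for each earlier state, and these are fewer than $|I_l|$.

Let $f_{d+1}=v$ solve $v(i)-(Kv)(i)=N-i$ with $v(N)=0$. Then $v\ge0$ and $v(N-1)=1$. Let $f_{d+2}=\mathbf 1$.

Choose $i_l\in I_l$ with $f_l(i_l)\ne0$. The matrix $[f_l(i_{l'})]$ is triangular and nonsingular. Inverting it gives row vectors $\phi_l$, supported on $\{i_l,\dots,i_{d+2}\}$, with $\phi_lf_l=1$ and $\phi_lf_{l'}=0$ for $l'\ne l$. Define
$$P_a=K+\sum_{l'<l\le d}\delta^{\,l-l'}A_a(l',l)\,f_{l'}\phi_l,\qquad \Psi e_l=\delta^{-l}f_l .$$
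The correction to $K$ is supported on open positions above the diagonal, and it annihilates $v$ and $\mathbf 1$. For small rational $\delta>0$ all open minors remain positive. So $P_a$ is totally nonnegative and stochastic, and it satisfies Assumption 1. Substitution gives (a), (b) and (c). Q.E.D.

We now describe the computation to be embedded. A *queue machine* in control state $q$ removes the front letter $\sigma$ of a queue. Depending on $(q,\sigma)$, it changes control state and appends a word. Queue machines simulate Turing machines (see Manna [14]).

Fix one for which it is undecidable, given a nonempty initial queue, whether the control state *halt* is ever entered. We may assume that it runs on after *halt* and never returns to its *start* state. By padding with a blank letter that is skipped when read, we may also assume that every step appends exactly $\kappa\ge4$ letters.

Number the control states and letters by positive integers less than $J$. Give the pairs $(q,\sigma)$ distinct binary *codewords* of a common length $m$. Each begins with 11, contains 11 nowhere else, and ends with 0. In a concatenation of codewords and zeros, codewords therefore occur only where they were placed.

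Let $u=u_0u_1\cdots$ be any binary sequence. If a codeword starts at position $p$, let $(q_p,\sigma_p)$ be its pair, $q'_p$ the next control state, and $g_{p,0},\dots,g_{p,\kappa-1}$ the appended letters. Otherwise let all these numbers be zero. For a constant $\gamma$ chosen below, define
$$Y_1=\sum_{p\ge0}\gamma^p(\sigma_p+Jq_p-\gamma^mJq'_p),$$
$$Y_2=\sum_{p\ge0}\gamma^{\kappa p}\sum_{j<\kappa}\gamma^{mj}g_{p,j},\qquad Y_3=\sum_{p:\ q_p=\text{halt}}\gamma^{3p}.$$
For the initial queue $z_0\cdots z_{n-1}$, put
$$\Delta=Y_1-\gamma^{mn}Y_2-J\cdot\text{start}-\sum_{s<n}\gamma^{ms}z_s,\qquad Q=Y_3-8\Delta^2 .$$
Testing equality by squaring a difference of expansions is a standard device for probabilistic automata; see [18] for its history. The usual matrices have diagonals that depend on the letter, which Lemma 4 does not allow. This is why we use a queue that grows at a constant rate.

**Lemma 5.** There is a rational $\gamma\in(0,1/2)$, independent of the initial queue, with the following properties.

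(a) If *halt* is never entered, then $Q(u)\le0$ for every $u$.

(b) If *halt* is entered, then $Q(\xi00\cdots)>0$ for some finite concatenation $\xi$ of codewords in which the first codeword, and no other, has control state *start*.

**Proof.** Collecting powers of $\gamma$ gives $\Delta=\sum_p\gamma^pd_p$, where $d_p=\sigma_p+Jq_p-\beta_p$. The integer $\beta_p$ is determined by the initial queue and the pairs at positions before $p$. It is a sum of boundedly many bounded terms, so $|d_p|\le D$ for a constant $D\ge1$ depending only on the machine. Take $\gamma=1/(2D+1)$.

Let $u^*$ list the codewords of the successive steps of the actual computation. The letter removed at step $s<n$ is $z_s$. The letter removed at step $n+\kappa s+j$ is letter $j$ of the word appended at step $s$. Together with the rule for the next control state, this gives $d_p(u^*)=0$ for all $p$.

If $u\neq u^*$, let $p$ be the first position at which their pairs differ. The earlier digits of $\Delta(u)$ vanish, and
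$$d_p=(\sigma_p-\sigma_p^*)+J(q_p-q_p^*)\ne0.$$
Hence $|\Delta(u)|\ge\gamma^p(1-D\gamma/(1-\gamma))=\gamma^p/2$. If *halt* is never entered, then $Y_3(u)\le2\gamma^{3p}\le8\Delta(u)^2$, and also $Q(u^*)=0$. This proves (a).

If *halt* is entered, then $Q(u^*)=Y_3(u^*)>0$. Since the series converge uniformly, a long prefix of $u^*$ made of whole codewords serves as $\xi$. Q.E.D.

**Theorem 3.** There are two fixed rational totally nonnegative stochastic matrices $P_0,P_1$ satisfying Assumption 1, and fixed costs $M,R$, for which the following problem is undecidable: given rational costs $0<L_0<\dots<L_N$, determine whether $X^*<L_N$. The same holds if inspection is forbidden.

**Proof.** For a word $w=a_1\cdots a_t$, write $\bar w=a_t\cdots a_100\cdots$.

*The matrices.* Consider points consisting of a *window* $(b_0,\dots,b_{m-1})\in\{0,1\}^m$ and four rational numbers $Y_1,\dots,Y_4$. Put $(\gamma_1,\gamma_2,\gamma_3)=(\gamma,\gamma^\kappa,\gamma^3)$. The map $\tau_a$ acts as follows.

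- It replaces the window by $(a,b_0,\dots,b_{m-2})$.
- For $i\le3$, it replaces $Y_i$ by $\gamma_iY_i$ plus the $p=0$ term of the series for $Y_i$, evaluated on the new window.
- It halves $Y_4$.

Let $\tau_w=\tau_{a_t}\circ\dots\circ\tau_{a_1}$. Applied to a point with zero window, $\tau_w$ produces the first $m$ letters of $\bar w$ and the numbers
$$Y_i(\bar w)+\gamma_i^tY_i\quad(i\le3),\qquad 2^{-t}Y_4. \tag{2}$$

Let $F$ have as basis the functions $b_G\,\mu$. Here $b_G=\prod_{j\in G}b_j$ for $G\subseteq\{0,\dots,m-1\}$, and $\mu$ runs through
$$Y_4,\ 1,\ Y_1,\ Y_2,\ Y_3,\ Y_1^2,\ Y_1Y_2,\ Y_2^2 .$$
Put $e_1=Y_4$ and $e_2=1$. Order the rest by $\mu$ as listed, and for equal $\mu$ by the largest element of $G$, with the empty set first. Define $S_af=\frac12 f\circ\tau_a$.

Composition with $\tau_a$ sends $\mu$ to a multiple of itself plus earlier monomials with coefficients depending on the window. For nonempty $G$, it sends $b_G$ to zero or to some $b_{G'}$ with $G'$ earlier than $G$. So both maps $S_a$ are triangular. Their diagonal entries are zero when $G\ne\emptyset$, and otherwise they are one half of
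$$\tfrac12,\ 1,\ \gamma,\ \gamma^\kappa,\ \gamma^3,\ \gamma^2,\ \gamma^{\kappa+1},\ \gamma^{2\kappa}.$$
These are distinct, so Lemma 4 supplies $P_0,P_1,\Psi$ and $v$. None of them depends on the initial queue.

*A vector that detects halting.* Let $\nu(f)=(\Psi f)(0)$, and scale $\Psi$ so that $\nu(1)=1$. By Lemma 4(b), $\nu(Y_4)>0$, and $\nu(f)$ depends only on the values of $f$ at points with zero window.

Let $\chi$ be the indicator that the window is a codeword with control state *start*. Regard $Q$ as a polynomial in $Y_1,Y_2,Y_3$, and put
$$f=\chi\cdot(Q-C_0Y_4)\in F,\qquad\psi=\Psi f,$$
with $C_0$ to be chosen. By Lemma 4(a), $(P_w\psi)(0)=2^{-t}\nu(f\circ\tau_w)$. Substituting (2) gives
$$(P_w\psi)(0)=2^{-t}\chi(\bar w)\bigl[Q(\bar w)+\rho_w-C_0\,\nu(Y_4)\,2^{-t}\bigr]. \tag{3}$$
Here $\rho_w$ is the value of $\nu$ on the nonconstant terms arising from $Q$. Each of these terms contains a factor $\gamma_i^t\le\gamma^t$, and the sums $Y_i(\bar w)$ are bounded. So $|\rho_w|\le C_1\gamma^t$ for a rational $C_1$ computable from the initial queue. Take $C_0=C_1/\nu(Y_4)$. The bracket in (3) then lies between $Q(\bar w)-2C_12^{-t}$ and $Q(\bar w)$.

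If *halt* is never entered, Lemma 5(a) gives $(P_w\psi)(0)\le0$ for every $w$.

If *halt* is entered, consider the infinite sequence of modes consisting of $s$ zeros, the reversal of $\xi$, and then zeros. Exactly one prefix $w$ has $\chi(\bar w)=1$, and for this prefix $\bar w=\xi00\cdots$. When $s$ is large, (3) is positive for this prefix and zero for all the others.

*The costs.* Choose a rational $\zeta>0$ with $\zeta\max_i|\psi(i)|\le1/(3v(0))$, noting that $v(0)\ge1$. Set
$$L_i=i+1-\zeta\psi(i),\qquad M=1,\qquad R=N+1+v(0).$$
The $L_i$ are positive and strictly increasing, and $L_N=N+1$. Only $L$ depends on the initial queue.

Take any cycle rule. Let $I$ be its number of inspections and $i_0,\dots,i_{T-1}$ the actual states, so that repair begins in $i_{T-1}$. Lemma 4(c) and optional stopping give
$$E\sum_{t<T-1}(N-i_t)=v(0)-E[v(i_{T-1})].$$
Therefore
$$E[C-L_NT]=E[v(i_{T-1})]+E[I]-\zeta\,E\sum_{t<T-1}\psi(i_t). \tag{4}$$
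The expected number of operating periods spent below $N$ is at most $v(0)$, and $\psi(N)=0$. So the last term of (4) is at most $1/3$ in absolute value.

Condition on the first action. If it is an inspection, (4) is positive. If it is $w$-repair, (4) equals
$$(P_wv)(0)-\zeta\sum_{w'}(P_{w'}\psi)(0), \tag{5}$$
where $w'$ runs over the proper prefixes of $w$, including the empty word.

If *halt* is never entered, (5) is always nonnegative, and $X^*=L_N$. If *halt* is entered, take longer and longer prefixes of the sequence of modes above. The first term of (5) tends to zero, while the sum is eventually a positive constant. So some $w$-repair makes (4) negative, and $X^*<L_N$. This rule does not inspect, which proves the last statement as well. Q.E.D.

**Comments.** For each $\lambda<L_N$, the truncation in Theorem 1 makes the test $V(\lambda)<0$ a finite computation. Trying values of $\lambda$ that increase to $L_N$, as Miller does in his Example 3, therefore finds $\bar\lambda$ whenever it exists. Theorem 3 shows that with two modes no computable function of the data bounds the number of trials needed. The theorem concerns this exact decision, and it does not conflict with the approximation in Theorem 1.

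## REFERENCES

1. Bell, P. C., "Polynomially Ambiguous Probabilistic Automata on Restricted Languages," *J. of Computer and System Sciences*, 127, 2022.
2. Breiman, L., "Stopping-Rule Problems," in *Applied Combinatorial Mathematics*, E. Beckenbach, ed., Wiley, 1964.
3. Brender, D., "A Surveillance Model for Recurrent Events," IBM Watson Research Center Report, 1963.
4. Bukh, B., V. Guruswami, and J. Håstad, "An Improved Bound on the Fraction of Correctable Deletions," *IEEE Trans. on Information Theory*, 63, 2017.
5. Bukh, B., and J. Ma, "Longest Common Subsequences in Sets of Words," *SIAM J. on Discrete Mathematics*, 28, 2014.
6. Chow, Y., H. Robbins, and D. Siegmund, *Great Expectations: The Theory of Optimal Stopping*, Houghton Mifflin, 1971.
7. Gessel, I., and G. Viennot, "Binomial Determinants, Paths, and Hook Length Formulae," *Advances in Mathematics*, 58, 1985.
8. Guruswami, V., X. Ren, and S. Sandeep, "Baby PIH: Parameterized Inapproximability of Min CSP," *Computational Complexity Conference*, 2024; arXiv:2310.16344.
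9. Jiang, T., and M. Li, "On the Approximation of Shortest Common Supersequences and Longest Common Subsequences," *SIAM J. on Computing*, 24, 1995.
10. Krishnamurthy, V., "Structural Results for Partially Observed Markov Decision Processes," arXiv:1512.03873, 2015.
11. Lovejoy, W., "Some Monotonicity Results for Partially Observed Markov Decision Processes," *Operations Research*, 35, 1987.
12. Lusena, C., J. Goldsmith, and M. Mundhenk, "Nonapproximability Results for Partially Observable Markov Decision Processes," *J. of Artificial Intelligence Research*, 14, 2001.
13. Madani, O., S. Hanks, and A. Condon, "On the Undecidability of Probabilistic Planning and Related Stochastic Optimization Problems," *Artificial Intelligence*, 147, 2003.
14. Manna, Z., *Mathematical Theory of Computation*, McGraw-Hill, 1974.
15. Miller, B. L., "Countable State Average Cost Regenerative Stopping Problems," Western Management Science Institute, UCLA, Working Paper No. 288, 1979.
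16. Papadimitriou, C., and J. Tsitsiklis, "The Complexity of Markov Decision Processes," *Mathematics of Operations Research*, 12, 1987.
17. Rosenfield, D., "Markovian Deterioration with Uncertain Information," *Operations Research*, 24, 1976.
18. Rote, G., "Probabilistic Finite Automaton Emptiness is Undecidable for a Fixed Automaton," arXiv:2412.05198, 2024.
19. Schulman, L., and D. Zuckerman, "Asymptotically Good Codes Correcting Insertions, Deletions, and Transpositions," *IEEE Trans. on Information Theory*, 45, 1999.
20. Turakainen, P., "Generalized Automata and Stochastic Languages," *Proc. American Mathematical Society*, 21, 1969.
21. Zhang, L., "On the Approximation of Longest Common Nonsupersequences and Shortest Common Nonsubsequences," *Theoretical Computer Science*, 143, 1995.
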